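# A constant-factor approximation approach for the sequential competitive facility location problem under partially binary rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the approximability of the sequential competitive facility location problem (SCFLP) under partially binary rule. In this bilevel problem, a leader opens $p$ facilities, a follower then opens $r$, and each customer divides its demand between the most attractive facility of each company. We show that the way attractiveness decays with distance determines whether the leader's optimal market share can be approximated. For the gravity function $1/(1+\ell)$ of the standard benchmark, we give a deterministic polynomial-time $(72+\varepsilon)$-approximation algorithm, valid for every metric and all $p$ and $r$. More generally, unless P = NP, a decay function $f$ admits a constant-factor approximation if and only if $f(\ell)/f(2\ell)$ is bounded. For exponential decay and $m$ customers, even the ratio $m^{1-\varepsilon}$ is NP-hard to achieve. The algorithm replaces the follower by explicit dual prices, each depending only on one customer's distance to the leader. This reduces the bilevel problem to polynomially many linear programs of $p$-median type.

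## 1 Introduction

Competitive facility location concerns companies that choose sites in order to attract demand from a common set of customers. In the sequential version (SCFLP), a leader commits to $p$ sites, knowing that a follower will answer with the $r$ sites that are best for the follower. The models differ in the customer choice rule. Under the binary rule a customer uses only the most attractive open facility, and under the proportional rule it uses all of them. The partially binary rule of Hakimi (1990) lies in between: the customer keeps the best facility of each company and divides its demand between these two in proportion to their attractiveness.

Guo et al. (2025) gave the first exact algorithms for the SCFLP under partially binary rule. Their experiments use two testsets. Attractiveness at distance $\ell$ is $1/(1+\ell)$ in the first, and $e^{-0.1\ell}$ in the second. Their formulations make no distinction between the two.

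In this paper, we ask whether the distinction matters: *for which decay functions can the leader secure a constant fraction of the optimal market share in polynomial time?* We characterize these functions, and find that the decay functions of the two testsets lie on opposite sides of the boundary.

### 1.1 Solution approaches

Under binary rule, the SCFLP is the $(r|p)$-centroid problem of Hakimi (1983). Noltemeier et al. (2007) showed that it is $\Sigma_2^p$-complete and that, on networks with $n$ nodes, the smallest achievable follower's share is hard to approximate within $n^{1-\varepsilon}$.

Under proportional rule, exact algorithms are due to Qi et al. (2024) and Xiao et al. (2026). Qi et al. also gave an algorithm with an approximation guarantee, which requires solving a mixed integer conic program. They showed that, for unrestricted attractiveness parameters, no polynomial-time constant-factor algorithm exists unless P = NP.

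Under partially binary rule, Biesinger et al. (2016) proposed an evolutionary algorithm. Guo et al. (2025) developed branch-and-cut algorithms and observed that the follower's problem is an $r$-median problem, which is our starting point. We know of no earlier polynomial-time constant-factor guarantee for the leader in general metrics with unrestricted $p$ and $r$.

We use several tools from single-level location problems:

- the radii of Mettu and Plaxton (2003), in the Lagrangian form of Archer et al. (2003);
- the bipoint rounding of Jain and Vazirani (2001);
- the iterative rounding of Harris et al. (2019), which builds on Krishnaswamy et al. (2018).

The idea of estimating a facility location cost by a sum of local radii appears in Bădoiu et al. (2005). Replacing the follower's value by a surrogate is a general device in bilevel approximation; see Wang and Wang (2026).

### 1.2 Contributions

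Our contributions are as follows.

1. We construct an explicit surrogate for the leader's share after the follower's best response (Theorem 4.1). For a fixed Lagrange multiplier, it is a sum of nonincreasing functions of the individual customers' distances to the leader, minus a constant. It remains accurate when these distances are dilated by a constant factor.

2. We obtain a deterministic $(72+\varepsilon)$-approximation algorithm for attractiveness $1/(1+\ell)$ or $1/\ell$, and a constant-factor algorithm for every fixed power of these functions (Theorem 5.2). Both budgets are respected exactly. In contrast, the linear programming (LP) relaxations of the known formulations have gap $\Omega(m/\log m)$, even on a line (Appendix A).

3. We show that, unless P = NP, a constant ratio is achievable exactly when $f(\ell)/f(2\ell)$ is bounded (Theorem 6.1). The best ratio lies between $2$ and $72$ for $1/(1+\ell)$, whereas $m^{1-\varepsilon}$ is out of reach for exponential decay (Proposition 6.3).

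### 1.3 Organization and Notations

Section 2 formulates the problem. Section 3 bounds the follower's problem by prices, and Section 4 makes these prices separable. Section 5 presents the algorithm, Section 6 treats general decay functions, and Section 7 concludes.

We write $(a)^+=\max\{a,0\}$, and $w(A)=\sum_{i\in A}w_i$ for a vector $w$. For a metric $d$, we let $d(t,S)=\min_{s\in S}d_{st}$. A $\rho$-approximation algorithm returns a solution whose value is at least $1/\rho$ times the optimum.

## 2 Problem formulation

Let $I$ be a set of $m$ customers with demands $w_i>0$, and put $W=w(I)$. Let $J$ be a set of $n$ sites, let $v_{ij}>0$ be the attractiveness of site $j$ to customer $i$, and let $1\le p,r\le n$. If the leader opens $S\subseteq J$ and the follower opens $T\subseteq J$, the leader's market share is

$$
g(S,T)=\sum_{i\in I}w_i\,\frac{\max_{j\in S}v_{ij}}{\max_{j\in S}v_{ij}+\max_{t\in T}v_{it}}.
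$$

The two shares add up to $W$, so the SCFLP is

$$
\mathrm{OPT}=\max_{|S|=p}V(S),\qquad V(S)=\min_{|T|=r}g(S,T). \tag{1}
$$

**Definition 2.1.** Let $\alpha$ be a positive integer. An instance is *$\alpha$-metric* if $v_{ij}=d_{ij}^{-\alpha}$ for a given rational metric $d$ on the disjoint union of $I$ and $J$.

If $\ell$ is a travel metric, then $1+\ell$ defines a metric on distinct elements, even when they share a location. Hence $v_{ij}=1/(1+\ell_{ij})$ gives a 1-metric instance. The inverse-square gravity model gives a 2-metric instance.

Sections 3–5 concern $\alpha$-metric instances. A customer at distance $a$ from $S$ and $b$ from $T$ then gives the leader the fraction $b^\alpha/(a^\alpha+b^\alpha)$ of its demand, and

$$
\Big(\frac{b}{a+b}\Big)^\alpha\le\frac{b^\alpha}{a^\alpha+b^\alpha}\le 2^{\alpha-1}\Big(\frac{b}{a+b}\Big)^\alpha. \tag{2}
$$

A natural plan is to round an LP relaxation of Guo et al. (2025). These relaxations convexify $g(\cdot,T)$ separately for each $T$. Appendix A shows that every such relaxation has an unbounded gap on 1-metric instances. We therefore eliminate the follower first and convexify afterwards.

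## 3 A Lagrangian bound for the follower's problem

In this section, we fix a nonempty $S\subseteq J$ and bound $V(S)$ from above. Write $D_t=d(t,S)$ for $t\in I\cup J$, so that $|D_s-D_t|\le d_{st}$. For $D\ge0$ and $b>0$, let

$$
H(D,b)=b/\max\{D,b\}.
$$

### 3.1 A metric $r$-median problem

The follower's connection costs are comparable to the truncated Steinhaus transform of $d$ (see Deza and Laurent, 1997), defined by $\sigma_{tt}=0$ and

$$
\sigma_{st}=\min\Big\{1,\ \frac{2d_{st}}{D_s+D_t+d_{st}}\Big\},\qquad s\ne t .
$$

**Lemma 3.1.** *The function $\sigma$ is a metric on $I\cup J$, and for $s\neq t$,*

$$
\frac{d_{st}}{D_s+d_{st}}\le\sigma_{st}\le H(D_s,d_{st}). \tag{3}
$$

*Proof.* For distinct $s,t,u$,

$$
\frac{2d_{st}}{D_s+D_t+d_{st}}\le\frac{2d_{su}+2d_{ut}}{D_s+D_t+d_{su}+d_{ut}}\overset{(a)}{\le}\frac{2d_{su}}{D_s+D_u+d_{su}}+\frac{2d_{ut}}{D_u+D_t+d_{ut}},
$$

where (a) uses $D_t+d_{ut}\ge D_u$ and $D_s+d_{su}\ge D_u$. Truncation at 1 preserves the triangle inequality. The bounds (3) follow from $D_s-d_{st}\le D_t\le D_s+d_{st}$. ∎

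Put $\sigma(i,\varnothing)=1$, and define

$$
F_S(T)=\sum_{i\in I}w_i\,\sigma(i,T)^\alpha,\qquad G_S(\lambda)=\min_{T\subseteq J}\big\{F_S(T)+\lambda(|T|-r)\big\}.
$$

The next lemma bounds the duality gap by the argument of Jain and Vazirani (2001).

**Lemma 3.2.** $V(S)\le 2\cdot6^{\alpha-1}\max_{\lambda\ge0}G_S(\lambda)$.

*Proof.* Let $G^*$ denote the maximum. By (2) and (3), $V(S)\le2^{\alpha-1}F_S(T)$ whenever $|T|\le r$. It therefore suffices to find such a $T$ with $F_S(T)\le2\cdot3^{\alpha-1}G^*$.

By LP duality, $G^*$ is the least expected value of $F_S(T)$ over random sets $T$ of expected size at most $r$. Some optimal distribution is supported on at most two sets. If these have size at most $r$, we are done. Otherwise, they are sets $T_1,T_2$ with probabilities $1-\theta,\theta$, where

$$
|T_1|<r<|T_2|,\qquad \theta\le\frac{r-|T_1|}{|T_2|-|T_1|}.
$$

If $\theta\le1/2$, then $F_S(T_1)\le2G^*$.

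Suppose $\theta>1/2$. Choose $|T_1|$ sites of $T_2$, including a $\sigma$-nearest one for each site of $T_1$. Form $T$ by adding $r-|T_1|$ further sites of $T_2$, uniformly at random. For a customer $i$, write $\sigma_k=\sigma(i,T_k)$. Then $\sigma(i,T)\le2\sigma_1+\sigma_2$ always holds, trivially so if $T_1=\varnothing$. Moreover, $\sigma(i,T)=\sigma_2$ with probability at least $\theta$. Hence

$$
\mathbb E\,\sigma(i,T)^\alpha\le\theta\sigma_2^\alpha+(1-\theta)3^{\alpha-1}(2\sigma_1^\alpha+\sigma_2^\alpha)\le2\cdot3^{\alpha-1}\big((1-\theta)\sigma_1^\alpha+\theta\sigma_2^\alpha\big).
$$

Summing with weights $w_i$ completes the proof. ∎

### 3.2 Prices

Let $C=1$ if $\alpha=1$, and $C=(30\alpha)^\alpha$ if $\alpha\ge2$. Given $\lambda>0$, define a site price $P_t$ and a customer price $\pi_i$ by

$$
\sum_{i\in I}w_i\big(P_t-2C\sigma_{it}^\alpha\big)^+=\lambda,\qquad \pi_i=\min\Big\{1,\ \min_{t\in J}\big(P_t+C\sigma_{it}^\alpha\big)\Big\}. \tag{4}
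$$

The first equation has a unique solution $P_t>0$, which is nondecreasing in each $\sigma_{it}$.

**Lemma 3.3.** *Some set $T\subseteq J$, possibly empty, satisfies $F_S(T)+\lambda|T|\le\sum_{i\in I}w_i\pi_i$.*

For $\alpha=1$, this is in substance the analysis of Archer et al. (2003), and we include the short proof. The case $\alpha\ge2$ needs a different argument, given in Appendix B.

*Proof for $\alpha=1$.* Let $A_t=\{i:2\sigma_{it}<P_t\}$, which is nonempty. Call $t$ *stable* if $P_t<1$ and $P_t\le P_s+\sigma_{st}$ for all $s\in J$. Scan the stable sites in nondecreasing order of price, adding $t$ to $T$ if $A_t$ is disjoint from the sets of the sites already added.

Let $t\in T$ and $i\in A_t$. For every site $s$, stability gives

$$
P_s+\sigma_{is}\ge P_t-\sigma_{st}+\sigma_{is}\ge P_t-\sigma_{it}.
$$

Since also $P_t<1$, we have $\pi_i\ge P_t-\sigma_{it}$. By (4),

$$
\sum_{i\in A_t}w_i\pi_i\ge\lambda+\sum_{i\in A_t}w_i\sigma_{it}.
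$$

It remains to show that $\sigma(i,T)\le\pi_i$ for the other customers. This is clear if $\pi_i=1$. Otherwise, $\pi_i=P_t+\sigma_{it}<1$ for some $t$. This site is stable, since $P_s+\sigma_{st}<P_t$ would give $P_s+\sigma_{is}<\pi_i$. Thus some $s\in T$ satisfies $P_s\le P_t$ and $A_s\cap A_t\ne\varnothing$. It follows that $\sigma_{st}<P_t$, and hence $\sigma_{is}\le\pi_i$. ∎

## 4 A separable surrogate based on local prices

The price $\pi_i$ depends on the distances from $S$ to all customers and sites. In this section, we show that it can be replaced by a function of $d(i,S)$ alone.

### 4.1 The proposed surrogate

If customer $i$ is at distance $D$ from the leader, then site $t$ is at distance at least $(D-d_{it})^+$ from the leader. We insert this estimate and the upper bound of (3) into (4). For $\lambda>0$ and $D\ge0$, define $\hat P_t(D)$ and $\hat\pi_i(D)$ by

$$
\sum_{i\in I}w_i\big(\hat P_t(D)-2C\,H(D,d_{it})^\alpha\big)^+=\lambda, \tag{5}
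$$

$$
\hat\pi_i(D)=\min\Big\{1,\ \min_{t\in J}\Big[\hat P_t\big((D-d_{it})^+\big)+C\,H(D,d_{it})^\alpha\Big]\Big\}. \tag{6}
$$

These functions depend on $\lambda$ but not on $S$. They are nonincreasing in $D$ and can be evaluated in polynomial time by sorting. For $\gamma\ge1$, put

$$
\Psi_\lambda(S,\gamma)=\sum_{i\in I}w_i\,\hat\pi_i\big(d(i,S)/\gamma\big).
$$

The parameter $\gamma$ will absorb the loss in distance caused by rounding.

### 4.2 Strength of the surrogate

The following theorem is the key step. Its two bounds have the same coefficient of $\lambda$, so the dilation $\gamma$ has no effect on the follower's budget.

**Theorem 4.1.** *For every nonempty $S\subseteq J$ and every $\lambda>0$, the following statements hold.*

*(i) $\Psi_\lambda(S,1)-r\lambda\ge G_S(\lambda)$.*

*(ii) $\Psi_\lambda(S,\gamma)-r\lambda\le CK^\alpha\,V(S)$ for $(\gamma,K)=(1,6)$ and for $(\gamma,K)=(9,36)$.*

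*Proof.* (i) By (3), $\sigma_{it}\le H(D_t,d_{it})$ for all $i$, so $P_t\le\hat P_t(D_t)$. For each customer $i$, it follows that $P_t\le\hat P_t((D_i-d_{it})^+)$. Also $\sigma_{it}\le H(D_i,d_{it})$. Thus $\pi_i\le\hat\pi_i(D_i)$, and Lemma 3.3 gives the statement.

(ii) Both pairs $(\gamma,K)$ satisfy

$$
\frac{\gamma}{K-1}+\frac{2\gamma K}{(K-2)(K-\gamma-1)}\le1, \tag{7}
$$

the left-hand sides being $\frac15+\frac34$ and $\frac9{35}+\frac{162}{221}$. For each site $t$, put

$$
E_t=\frac{D_t}{\gamma}\Big(1-\frac{\gamma+1}{K}\Big).
$$

We claim that for every customer $i$ and site $t$, with $q=d_{it}/(D_i+d_{it})$,

$$
\hat\pi_i(D_i/\gamma)\le\big(\hat P_t(E_t)-2C\,H(E_t,d_{it})^\alpha\big)^++C(Kq)^\alpha. \tag{8}
$$

If $q\ge1/K$, this follows from $\hat\pi_i\le1\le C$. Suppose $q<1/K$. Since $D_t\le D_i+d_{it}$,

$$
\frac{D_i}{\gamma}-d_{it}=\frac{D_i+d_{it}}{\gamma}\big(1-(\gamma+1)q\big)\ge E_t .
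$$

Hence (6) and the monotonicity of $\hat P_t$ give

$$
\hat\pi_i(D_i/\gamma)\le\hat P_t(E_t)+C\,H(D_i/\gamma,d_{it})^\alpha. \tag{9}
$$

Next, $D_i\ge(1-1/K)(D_i+d_{it})$ and $D_t\ge D_i-d_{it}\ge(1-2/K)(D_i+d_{it})$. Using $H(D,b)\le b/D$, we obtain

$$
H(D_i/\gamma,d_{it})\le\frac{\gamma}{K-1}\,Kq,\qquad H(E_t,d_{it})\le\frac{\gamma K}{(K-2)(K-\gamma-1)}\,Kq .
$$

By (7) and $\alpha\ge1$,

$$
H(D_i/\gamma,d_{it})^\alpha+2H(E_t,d_{it})^\alpha\le(Kq)^\alpha.
$$

Together with (9), this proves (8).

Now let $T$ be a best response to $S$. Apply (8) to each customer and a $d$-nearest site of $T$, and sum with weights $w_i$. By (5), the first terms contribute at most $\lambda$ for each site of $T$. By (2), the second terms contribute at most $CK^\alpha g(S,T)=CK^\alpha V(S)$. ∎

For $\alpha=1$, Lemma 3.2 and Theorem 4.1 estimate the value of every decision of the leader:

$$
\tfrac12V(S)\le\sup_{\lambda>0}\big\{\Psi_\lambda(S,1)-r\lambda\big\}\le6\,V(S).
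$$

## 5 The overall algorithmic framework

Since $\hat\pi_i$ is nonincreasing, $\Psi_\lambda(S,1)=\sum_iw_i\max_{j\in S}\hat\pi_i(d_{ij})$. Maximizing this over $|S|=p$ is a problem of $p$-median type, with LP relaxation

$$
Z_\lambda=\max\Big\{\sum_{i,j}w_i\hat\pi_i(d_{ij})z_{ij}:\ 0\le z_{ij}\le x_j\le1,\ \ \sum_jz_{ij}\le1,\ \ \sum_jx_j=p\Big\}. \tag{10}
$$

An approximation of $Z_\lambda$ within a constant factor would be useless, because $r\lambda$ must be subtracted afterwards. We instead use a rounding that keeps the whole LP value and loses only in distance.

**Lemma 5.1.** *One can find in polynomial time a set $S$ with $|S|=p$ and $\Psi_\lambda(S,9)\ge Z_\lambda$.*

This is a deterministic weighted form of Theorem 2.8 of Harris et al. (2019), applied to all radii at once. For completeness, Appendix C gives the proof.

Let $d_{\min}$ and $d_{\max}$ be the extreme customer–site distances, and put $\omega=W\big(d_{\min}/(2d_{\max})\big)^\alpha$. Given a rational $\varepsilon\in(0,1)$, the algorithm is as follows.

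1. Let $\Gamma$ consist of $W,(1-\varepsilon)W,(1-\varepsilon)^2W,\dots$, ending with the first term that is at most $\varepsilon\omega/r$.
2. For each $\lambda\in\Gamma$, compute the prices $\hat\pi_i(d_{ij})$ and solve (10).
3. Choose $\hat\lambda\in\Gamma$ maximizing $Z_\lambda-r\lambda$, and return the set $\hat S$ given by Lemma 5.1 for $\hat\lambda$.

**Theorem 5.2.** *For fixed $\alpha$, the algorithm runs in time polynomial in the input size and $1/\varepsilon$. On every $\alpha$-metric instance,*

$$
V(\hat S)\ge\frac{1-\varepsilon}{\rho_\alpha}\,\mathrm{OPT},\qquad\text{where }\rho_1=72\text{ and }\rho_\alpha=\tfrac13(6480\alpha)^\alpha\text{ for }\alpha\ge2 .
$$

*Proof.* The set $\Gamma$ has $O\big(\varepsilon^{-1}\log(rW/(\varepsilon\omega))\big)$ elements, which gives the running time.

Let $S^*$ be optimal for (1), write $G=G_{S^*}$, and let $\lambda^*$ maximize $G$ on $[0,\infty)$. The function $G$ is concave, and $G(\lambda)+r\lambda$ is nondecreasing. By (3), $G(0)\ge\omega>0$. Taking $T=\varnothing$ gives $G(\lambda)\le W-r\lambda$, so $\lambda^*\le W$.

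If $\lambda^*\ge\min\Gamma$, choose $\lambda\in\Gamma\cap[(1-\varepsilon)\lambda^*,\lambda^*]$. Concavity gives $G(\lambda)\ge(1-\varepsilon)G(\lambda^*)$. Otherwise, choose $\lambda=\min\Gamma$, for which

$$
G(\lambda)\ge G(\lambda^*)-r\lambda\ge G(\lambda^*)-\varepsilon\omega\ge(1-\varepsilon)G(\lambda^*).
$$

In both cases,

$$
36^\alpha C\,V(\hat S)\overset{(a)}{\ge}Z_{\hat\lambda}-r\hat\lambda\overset{(b)}{\ge}\Psi_\lambda(S^*,1)-r\lambda\overset{(c)}{\ge}G(\lambda)\overset{(d)}{\ge}\frac{1-\varepsilon}{2\cdot6^{\alpha-1}}\,\mathrm{OPT}.
$$

Here (a) follows from Theorem 4.1(ii) and Lemma 5.1. Inequality (b) follows from the choice of $\hat\lambda$ and the fact that (10) is a relaxation. Finally, (c) is Theorem 4.1(i), and (d) follows from Lemma 3.2. ∎

The algorithm never solves the follower's problem. Nevertheless, the last display shows that the number $Z_{\hat\lambda}-r\hat\lambda$ certifies both a lower bound on $V(\hat S)$ and an upper bound on OPT.

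## 6 General decay functions

In this section, we fix a nonincreasing function $f:[0,\infty)\to(0,\infty)$. Let SCFLP($f$) be problem (1) with $v_{ij}=f(\ell_{ij})$, where customers and sites lie in a finite metric space with rational distances $\ell$. If the values $v_{ij}$ are irrational, the input includes rational approximations with relative error at most 1%. We call $f$ *doubling* if $\sup_{\ell>0}f(\ell)/f(2\ell)<\infty$.

**Theorem 6.1.** *Suppose P ≠ NP. Then SCFLP($f$) has a polynomial-time constant-factor approximation algorithm if and only if $f$ is doubling.*

The two directions are Propositions 6.2 and 6.3(i).

### 6.1 Doubling functions

**Proposition 6.2.** *Suppose $f(\ell)\le2^\alpha f(2\ell)$ for all $\ell$, where $\alpha$ is a positive integer. Then SCFLP($f$) has a polynomial-time approximation algorithm with ratio $16^\alpha\rho_\alpha/(1-\varepsilon)$.*

*Proof.* The function $\phi=f^{-1/\alpha}$ is nondecreasing and satisfies $\phi(2\ell)\le2\phi(\ell)$. Hence

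$$
\phi(a)\ge\tfrac12\min\{1,a/b\}\,\phi(b),\qquad a\ge0,\ b>0. \tag{11}
$$

Give each edge $ij$ of the complete bipartite graph on $I\cup J$ a rational length in $[\phi(\ell_{ij}),2\phi(\ell_{ij})]$, and let $d$ be the shortest-path metric. Along any path from $i$ to $j$, the travel distances add up to at least $\ell_{ij}$. Summing (11) along the path gives

$$
\tfrac12\phi(\ell_{ij})\le d_{ij}\le2\phi(\ell_{ij}),
$$

and these bounds are immediate when $\ell_{ij}=0$. Replacing $v_{ij}$ by $d_{ij}^{-\alpha}$ therefore changes every $g(S,T)$ by a factor between $4^{-\alpha}$ and $4^\alpha$. Apply Theorem 5.2 to the new instance. ∎

### 6.2 Hardness of approximation

We use the following consequence of Papadimitriou and Yannakakis (1991) and Arora et al. (1998). There are constants $B$ and $\delta'>0$ such that, for graphs of maximum degree at most $B$, it is NP-hard to distinguish domination number at most $p$ from domination number at least $(1+\delta')p$.

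Such a graph on $N$ vertices has domination number at least $N/(B+1)$. In the second case, every set of at most $p$ vertices thus leaves at least $\delta N$ vertices undominated, where $\delta=\delta'/((1+\delta')(B+1))$.

**Proposition 6.3.** *Even with unit demands and identical customer and site locations, it is NP-hard to approximate SCFLP($f$):*

*(i) within any constant, if $f$ is not doubling;*

*(ii) within $m^{1-\varepsilon}$ for any fixed $\varepsilon\in(0,1)$, if $f(\ell)=e^{-\beta\ell}$ with rational $\beta>0$;*

*(iii) within any constant smaller than $2^\alpha$, if $f(\ell)=(1+\ell)^{-\alpha}$ with $\alpha$ a positive integer.*

*Proof.* Choose an integer $k\ge2$ and rationals $0<a\le b$. Replace each vertex of the graph by a group of $k$ points, each of which is both a customer and a site. Distinct points are at distance $a$ within a group, $b$ in adjacent groups, and $2b$ otherwise. This is a metric. Keep $p$, and put

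$$
L=\lceil\delta N\rceil(k-1),\qquad r=Nk-L,\qquad h(x,y)=\frac{f(x)}{f(x)+f(y)} .
$$

Suppose $p$ vertices dominate the graph. The leader can then be within distance $b$ of every customer, while any response leaves $L$ customers at distance at least $a$ from the follower. Hence $\mathrm{OPT}\ge L\,h(b,a)$.

Now let $S$ be a decision whose groups leave at least $\delta N$ vertices undominated. The follower selects $\lceil\delta N\rceil$ undominated groups, omits $k-1$ points from each, and opens all other points. Each omitted customer gives the leader $h(2b,a)$. Each customer in $S$ gives $1/2$, and every other customer gives at most $f(a)/f(0)$. Since $p\le N$ and $L\ge\delta Nk/2$,

$$
\frac{V(S)}{L\,h(b,a)}\le\theta:=\frac1{h(b,a)}\Big(h(2b,a)+\frac1{\delta k}+\frac{2f(a)}{\delta f(0)}\Big).
$$

When a dominating set of size $p$ exists, an algorithm with ratio smaller than $1/\theta$ must therefore leave fewer than $\delta N$ vertices undominated. It then distinguishes the two cases. It remains to choose the parameters.

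(i) There is a sequence of values $b$ with $f(2b)/f(b)\to0$. They can be taken rational, because $f(4b')/f(b')\le f(2b)/f(b)$ for $b'\in[b/2,b]$. As $f$ is positive and nonincreasing, necessarily $b\to\infty$ and $f(b)\to0$. Take $a=b$, so that $h(b,a)=1/2$. Suitable constants $b$ and $k$ make $\theta$ arbitrarily small.

(ii) Take $k=N^c$, and take an integer $a=b=O(\log k)$ with $e^{-\beta b}\le1/k$. Then $\theta=O(N^{-c})$ and $m=N^{c+1}$. Choose an integer $c>1/\varepsilon$.

(iii) Take $a=u^2$, $b=u^3$ and $k=u^{2\alpha}$. As the integer $u$ grows, $h(b,a)\sim u^{-\alpha}$ and $h(2b,a)\sim(2u)^{-\alpha}$. The other two terms are $O(u^{-2\alpha})$, so $\theta\to2^{-\alpha}$. ∎

Statement (ii) is essentially tight. Opening the most attractive site of the customer with the largest demand secures at least $W/(2m)$.

## 7 Conclusions

We have characterized the decay functions for which the metric SCFLP under partially binary rule admits a constant-factor approximation. They are the doubling functions, which include the gravity functions $(1+\ell)^{-\alpha}$ and exclude exponential decay. The algorithm rests on two facts. Each of the follower's dual prices can be estimated from a single customer's distance to the leader, and the resulting surrogate tolerates a constant dilation of that distance.

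Our guarantees concern the worst case, and we have not tested the algorithm computationally. The best ratio for $1/(1+\ell)$ remains open between $2$ and $72$. For $(1+\ell)^{-\alpha}$, it remains open between $2^\alpha$ and $(O(\alpha))^{\alpha}$.

## Appendix A. An example in which the known LP relaxations have an unbounded gap

Let $k\ge3$, $m=2^k$ and $M=8m$. Place a unit-demand customer and a site at each point $\sum_{l=1}^k\xi_lM^l$ of the real line, where $\xi\in\{0,1\}^k$. Let $d_{ij}=1+\ell_{ij}$, $v_{ij}=1/d_{ij}$, $p=1$ and $r=k+1$.

An *$l$-block* consists of the $2^l$ points with given digits $\xi_{l+1},\dots,\xi_k$. Within an $l$-block we have $d_{ij}\le2M^l$, and between different $l$-blocks we have $d_{ij}\ge M^{l+1}/2$.

Suppose the leader opens $j$. The other points form $k$ blocks, one for each $l=0,\dots,k-1$. The follower opens $j$ and one point of each block. The customer at $j$ gives the leader $1/2$, and every other customer gives at most $4/M$. Thus $\mathrm{OPT}\le1$.

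Now choose $l$ so that the number of $l$-blocks lies in $[2r,4r)$. Any $T$ with $|T|=r$ misses at least half of these blocks. A leader's site in a missed block captures at least half of the block's demand, hence at least $m/(8r)$. The average of $g(\{j\},T)$ over all $j$ is therefore at least $m/(16r)$.

Consequently, the point $(\eta,x)=(m/(16r),\mathbf 1/m)$ satisfies every linear inequality that is valid for the mixed 0-1 hypograph of a single function $g(\cdot,T)$. The LP relaxations of formulations (SF), (GSF) and (EF) of Guo et al. (2025) thus have value at least $m/(16(\log_2m+1))$.

## Appendix B. Proof of Lemma 3.3 for $\alpha\ge2$

We measure distances in the metric $\tau=30\alpha\,\sigma$, so that $C\sigma^\alpha=\tau^\alpha$. Put $R_t=P_t^{1/\alpha}$ and $A_t=\{i:2\tau_{it}^\alpha<P_t\}$. The set $A_t$ lies within distance $R_t$ of $t$, and (4) gives $w(A_t)\ge\lambda/P_t$.

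Call a site $t$ *paid* if $P_t<1$ and some set $N_t$ of customers within distance $9R_t$ of $t$ satisfies

$$
\sum_{i\in N_t}w_i(\pi_i-\sigma_{it}^\alpha)\ge\lambda. \tag{12}
$$

*Step 1. If $P_t<1$ and no site within distance $2R_t$ of $t$ has a smaller price, then $t$ is paid.*

Let $i\in A_t$. Every site $s$ has either $P_s\ge P_t$ or $\tau_{is}>R_t$, so $\pi_i\ge P_t$. Hence $\pi_i-\sigma_{it}^\alpha\ge P_t-2\tau_{it}^\alpha$, and (12) holds with $N_t=A_t$.

*Step 2. If $P_t<1$, then within distance $10R_t$ of $t$ there is either a site of price at most $P_t/2$ or a paid site of price at most $P_t$.*

Suppose there is no site of the first kind. Starting at $t$, repeatedly move from the current site $s$ to a site of smaller price within distance $2R_s$. Each move has length at most $2R_t$, and by Step 1 the walk ends at a paid site. If that site is within $10R_t$ of $t$, we are done.

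Otherwise, the walk visits sites $t_1,t_2$ with

$$
2R_t<\tau_{tt_1}\le4R_t,\qquad 6R_t<\tau_{tt_2}\le8R_t.
$$

The sets $A_t,A_{t_1},A_{t_2}$ are pairwise disjoint. Their union $N_t$ lies within $9R_t$ of $t$ and has weight at least $3\lambda/P_t$.

For $i\in N_t$, every site $s$ has either $P_s>P_t/2$ or $\tau_{is}>R_t$. Hence $\pi_i\ge P_t/2$, whereas

$$
\sigma_{it}^\alpha\le\big(9/(30\alpha)\big)^\alpha P_t\le P_t/6.
$$

Thus (12) holds, and $t$ itself is paid.

*Step 3. Construction of $T$.*

Iterating Step 2 shows that every $t$ with $P_t<1$ has a paid site of price at most $P_t$ within distance

$$
10R_t\sum_{k\ge0}2^{-k/\alpha}\le20\alpha R_t .
$$

Here we used $1-2^{-x}\ge x/2$ for $x\in[0,1]$.

Scan the paid sites in nondecreasing order of price, adding $t$ to $T$ if $N_t$ is disjoint from the sets of the sites already added. Every paid site $s$ is then within $18R_s$ of $T$. By (12), the prices of the customers in $\bigcup_{t\in T}N_t$ cover $\lambda|T|$ as well as their own terms in $F_S(T)$.

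For any other customer, we need $\sigma(i,T)^\alpha\le\pi_i$. This is clear if $\pi_i=1$. Otherwise, $\pi_i=P_t+\tau_{it}^\alpha<1$ for some $t$, and

$$
\tau(i,T)\le\tau_{it}+(20\alpha+18)R_t\le(20\alpha+19)\,\pi_i^{1/\alpha}\le30\alpha\,\pi_i^{1/\alpha}.
$$

This completes the proof. ∎

## Appendix C. Proof of Lemma 5.1

Put $\varphi_i=w_i\hat\pi_i$. For each customer $i$ and each distinct value $R\in\{d_{ij}:j\in J\}$, create an *item* $e$ with customer $i_e=i$ and radius $R_e=R$. Its weight is $\mu_e=\varphi_i(R)-\varphi_i(R')\ge0$, where $R'$ is the next larger value; for the largest value, its weight is $\varphi_i(R)$. Then

$$
\sum_{e:\ i_e=i,\ R_e\ge D}\mu_e\le\varphi_i(D)\qquad\text{for all }D\ge0, \tag{13}
$$

with equality when $D=d_{ij}$ for some $j$.

Let $(x,z)$ be optimal for (10), and let $B_e=\{j:d_{i_ej}\le R_e\}$. The equality case of (13) gives

$$
Z_\lambda\le\sum_e\mu_e\min\{1,x(B_e)\}.
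$$

View site $j$ as an interval of length $x_j$. Each customer takes one unit of length from these intervals in order of increasing distance, cutting at most one interval. The cuts produce at most $m+n$ pieces, which we regard as copies of the sites. Let $y$ be the vector of their lengths, and let $Q_e$ be the set of copies of sites in $B_e$ taken by $i_e$. Then $y(Q_e)=\min\{1,x(B_e)\}$.

We label each item *free*, *fixed* or *dropped*. Initially all items are free. Consider the LP

$$
\begin{aligned}
\max_{y\ge0}\quad&\sum_{e\text{ free}}\mu_e\,y(Q_e)+\sum_{e\text{ not free}}\mu_e\\
\text{s.t.}\quad&\mathbf 1^\top y\le p,\qquad y(Q_e)\le1\ \ (e\text{ free}),\qquad y(Q_e)=1\ \ (e\text{ fixed}).
\end{aligned}
$$

Its initial value is at least $Z_\lambda$. Compute an optimal vertex. If a free item $e$ has $y(Q_e)=1$, fix it, and drop every other free or fixed item $e'$ with $Q_{e'}\cap Q_e\neq\varnothing$ and $R_{e'}\ge R_e/2$. Then solve the LP again. Each round preserves the feasibility of $y$, does not decrease the objective value, and removes at least one free item.

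If a free item $e'$ meets a fixed item $e$, then $R_{e'}<R_e/2$, since $e'$ survived the fixing of $e$. Fixing $e'$ later therefore drops $e$. Hence the sets $Q_e$ of the fixed items are always pairwise disjoint.

At termination, no constraint of a free item is tight. Thus $y$ is a vertex of the polytope defined by the remaining constraints. These constraints form a laminar system, so $y$ is integral. In particular, $y(Q_e)=0$ for all free items, and the items that are not free have total weight at least $Z_\lambda$. Let $S$ contain the sites with a copy in the support of $y$, padded to size $p$.

Every item that was ever fixed satisfies $d(i_e,S)\le3R_e$. We show this by backward induction on the time of fixing. If $e$ is still fixed at termination, then $d(i_e,S)\le R_e$. Otherwise, $e$ was dropped when an intersecting item $e'$ with $R_{e'}<R_e/2$ was fixed, and

$$
d(i_e,S)\le R_e+R_{e'}+3R_{e'}\le3R_e .
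$$

An item $e$ dropped while free meets an item $e'$ that was fixed at that time and has $R_{e'}\le2R_e$. Hence $d(i_e,S)\le R_e+4R_{e'}\le9R_e$.

Every item that is not free therefore has $R_e\ge d(i_e,S)/9$. By (13), $\Psi_\lambda(S,9)\ge Z_\lambda$. ∎
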